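# The Limits of Tensor-Generated Matrices in Identifying Symmetric H-Tensors: A Sharp Bound for Symmetric Matrices and a Nonsymmetric Construction That Beats It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix built from the moduli of the entries of a tensor can certify that the tensor is an $H$-tensor and can locate its eigenvalues. Xiong and Liu introduced such a matrix, and we ask how far it can be improved. We consider symmetric tensors of fixed order $m\ge3$ and dimension $n\ge m$, scaled to unit diagonal, and matrices that depend linearly, with nonnegative coefficients, on the off-diagonal moduli. The *loss* of such a matrix is the largest factor by which its Perron root overestimates the spectral radius of the tensor of these moduli. For every $1\le k\le n$, we prove that the least loss of a symmetric matrix of size at most $(en/k)^k$ is $(n/k)^{1-2/m}$, up to factors depending only on $m$. Thus the Xiong–Liu matrix is optimal, up to a constant, among symmetric matrices of polynomial size, and a symmetric matrix with bounded loss has exponential size. In contrast, for fixed $\varepsilon>0$ we construct nonsymmetric matrices of polynomial size with loss $O(n^{\varepsilon})$, and of size $n^{O(\log n)}$ with loss at most $1+\varepsilon$. At size $n$, a polynomial loss is unavoidable even without symmetry.

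## 1. Introduction

Tensor eigenvalues, defined by Qi [1] and Lim [2], govern the positive definiteness of forms and the spectra of hypergraphs. They are difficult to compute, so they are often studied through the moduli of the entries. The central notion in this approach is that of an $H$-tensor [3, 4].

Xiong and Liu [5] attach an $n\times n$ *tensor-generated matrix* to each tensor of dimension $n$. They prove that the tensor is an $H$-tensor whenever this matrix is an $H$-matrix with positive diagonal, and they use this to transfer the Brauer, Ostrowski and $S$-type inclusion sets to tensors. For linear hypergraphs, the underlying inequality between spectral radii appears in She, Fan, Kang and Hou [6, Lemma 2.9]. Both results are one-sided. They do not say how much is lost, or whether another matrix would lose less.

Shi and Zuluaga [7] describe the symmetric $H$-tensors with nonnegative diagonal exactly, by a power cone program with auxiliary variables. The question is therefore about what a single matrix can express, and not about computational hardness. Trade-offs between size and accuracy are known for approximating norms by polynomials [8] and for maximizing forms on the Euclidean sphere [9]. We know of no published counterpart for the present problem.

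We first solve the problem, up to constants, for symmetric matrices that are linear in the moduli with nonnegative coefficients. This class contains the matrix of [5] when the tensor is symmetric. At size $(en/k)^k$, the least loss has order $(n/k)^{1-2/m}$. The upper bound combines the matrix of [5] with symmetric powers of graphs [10], which are related to Kikuchi matrices [11]. The lower bound, our main result, uses the trace method on a random complete multipartite hypergraph. Its key step is a doubling inequality that avoids any logarithmic factor.

We then show that the symmetry of the matrix causes this barrier, even though the tensor is itself symmetric. By encoding the power iteration of Ng, Qi and Zhou [12] in a branching program [13, 14], we obtain a nonsymmetric matrix of quasi-polynomial size with loss at most $1+\varepsilon$. We also prove a weaker lower bound that needs no symmetry. Our two bounds for nonsymmetric matrices do not match.

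Section 2 fixes the notation. Sections 3 and 4 treat symmetric and nonsymmetric matrices, respectively. Section 5 gives the consequences for $H$-tensor criteria and inclusion sets.

## 2. Preliminaries

Throughout, $n\ge m\ge3$, $[n]=\{1,\dots,n\}$, and
$$p=\frac m{m-1},\qquad \theta=1-\frac2m .$$
Logarithms are natural, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_W$ is the indicator vector of $W$. Inequalities between arrays are entrywise. The spectral norm $\|\cdot\|$ is monotone on nonnegative $N\times N$ matrices, and these satisfy
$$\|A\|\le \mathbf 1^{\top}A\mathbf 1\le N\|A\|. \tag{1}$$

### 2.1. Preliminaries for nonnegative tensors

Let $\mathbb S$ be the cone of symmetric nonnegative tensors $\mathcal B=(b_{i_1\cdots i_m})$ of order $m$ and dimension $n$ whose diagonal entries $b_{i\cdots i}$ vanish. Write
$$\mathcal B(x^1,\dots,x^m)=\sum b_{i_1\cdots i_m}x^1_{i_1}\cdots x^m_{i_m},\qquad (\mathcal Bx^{m-1})_i=\sum b_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
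Also put $\mathcal Bx^m=\mathcal B(x,\dots,x)$ and $x^{[s]}=(x_i^s)_i$. An eigenvalue $\lambda$ satisfies $\mathcal Bx^{m-1}=\lambda x^{[m-1]}$ for some $x\ne0$.

The spectral radius $\rho(\mathcal B)$ is an eigenvalue with a nonnegative eigenvector, and
$$\rho(\mathcal B)=\inf_{v>0}\max_i\frac{(\mathcal Bv^{m-1})_i}{v_i^{m-1}}=\max\{\mathcal Bx^m:\ x\ge0,\ \|x\|_m=1\}; \tag{2}$$
see [15, Theorem 3] and [16, Theorem 2]. The next estimate is a standard Schur test.

**Lemma 1.** *If $\mathcal B\in\mathbb S$ and $x^1,\dots,x^m\ge0$, then $\mathcal B(x^1,\dots,x^m)\le\rho(\mathcal B)\prod_t\|x^t\|_m$.*

*Proof.* Assume $\|x^t\|_m=1$ for all $t$. For $\lambda>\rho(\mathcal B)$, choose $v>0$ with $\mathcal Bv^{m-1}\le\lambda v^{[m-1]}$. The arithmetic–geometric mean inequality and the symmetry of $\mathcal B$ give
$$\mathcal B(x^1,\dots,x^m)\le\frac1m\sum_{t=1}^m\sum_{i_1,\dots,i_m} b_{i_1\cdots i_m}v_{i_1}\cdots v_{i_m}\Big(\frac{x^t_{i_t}}{v_{i_t}}\Big)^m\le\lambda.\qquad\square$$

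Given a partition of $[n]$ into nonempty sets $V_1,\dots,V_m$ and a vector $y\ge0$, define $\mathcal R(y)\in\mathbb S$ as follows. Its entry is $y_{i_1}\cdots y_{i_m}/(m-1)!$ if the indices meet every $V_t$, and is $0$ otherwise. This tensor is strongly symmetric in the sense of [5]: each entry depends only on the set of its indices.

**Lemma 2.** $\rho(\mathcal R(y))=\prod_t\|y|_{V_t}\|_p\le\|y\|_p^m$.

*Proof.* We have $\mathcal R(y)x^m=m\prod_t\sum_{i\in V_t}y_ix_i$. For prescribed values $s_t=\|x|_{V_t}\|_m$, Hölder duality gives the maximum $m\prod_t s_t\|y|_{V_t}\|_p$. Subject to $\sum_t s_t^m=1$, the maximum of $\prod_t s_t$ is $1/m$. Now apply (2). $\square$

### 2.2. Preliminaries for tensor-generated matrices

A tensor $\mathcal A$ is an *$H$-tensor* if some $x>0$ satisfies
$$|a_{i\cdots i}|x_i^{m-1}>\sum_{(i_2,\dots,i_m)\ne(i,\dots,i)}|a_{ii_2\cdots i_m}|x_{i_2}\cdots x_{i_m},\qquad i\in[n]. \tag{3}$$
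Suppose $\mathcal A$ is symmetric and its diagonal entries are nonzero. Let $\mathcal B\in\mathbb S$ have the off-diagonal entries $|a_{i_1\cdots i_m}|/\prod_t|a_{i_t\cdots i_t}|^{1/m}$. Substituting $v_i=|a_{i\cdots i}|^{1/m}x_i$ in (2) shows that $\mathcal A$ is an $H$-tensor exactly when $\rho(\mathcal B)<1$. We therefore work with $\mathcal I-\mathcal B$, where $\mathcal I$ is the unit tensor.

Define
$$S(\mathcal B)=(s_{ij}),\qquad s_{ij}=\sum_{i_3,\dots,i_m}b_{iji_3\cdots i_m}.$$
The matrix that [5] attaches to $\mathcal I-\mathcal B$ has diagonal entries $1-s_{ii}$ and off-diagonal entries $s_{ij}$. It is an $H$-matrix with positive diagonal exactly when $\rho(S(\mathcal B))<1$. We compare $S$ with all maps of the following kind.

**Definition 1.** A *generator of size $N$* is a map
$$L(\mathcal B)=\sum b_{i_1\cdots i_m}L_{i_1\cdots i_m},\qquad \mathcal B\in\mathbb S,$$
with fixed nonnegative $N\times N$ matrices $L_{i_1\cdots i_m}$. It is *symmetric* if every $L(\mathcal B)$ is symmetric. It is *valid* if $\rho(\mathcal B)\le\rho(L(\mathcal B))$ for all $\mathcal B\in\mathbb S$. The *loss* of a valid generator is
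$$\max_{0\ne\mathcal B\in\mathbb S}\ \frac{\rho(L(\mathcal B))}{\rho(\mathcal B)}.$$

By homogeneity, $L$ is valid exactly when the test $\rho(L(\mathcal B))<1$ accepts only $H$-tensors. Its loss is then at most $K$ exactly when the test accepts whenever $\mathcal I-K\mathcal B$ is an $H$-tensor.

## 3. The symmetric tensor-generated matrices and their loss

This section determines the least loss of a symmetric generator of a given size, up to a factor depending on $m$.

### 3.1. The symmetric generators and an upper bound

**Theorem 1.** *The generator $S$ is valid, and its loss is at most $n^{\theta}$.*

*Proof.* Let $x\ge0$ and $y=x^{[m/2]}$. As in [6], the product $x_{i_1}\cdots x_{i_m}$ is the geometric mean of the numbers $y_{i_s}y_{i_t}$ with $s<t$. Hence
$$\mathcal Bx^m\le y^{\top}S(\mathcal B)y. \tag{4}$$
Since $\|y\|_2^2=\|x\|_m^m$, validity follows from (2). For any $y\ge0$, Lemma 1 gives
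$$y^{\top}S(\mathcal B)y=\mathcal B(y,y,\mathbf 1,\dots,\mathbf 1)\le n^\theta\rho(\mathcal B)\|y\|_m^2\le n^\theta\rho(\mathcal B)\|y\|_2^2.\qquad\square$$

To do better, we force $y$ to spread out. Fix an integer $1\le k\le n$, and consider vectors $\psi$ indexed by the subsets of $[n]$ with at most $k$ elements. Put $(C_i\psi)_Y=\psi_{Y\cup\{i\}}$ if $i\notin Y$ and $|Y|<k$, and $(C_i\psi)_Y=0$ otherwise. For a symmetric nonnegative $n\times n$ matrix $A$, let
$$\Theta(A)=\sum_{i,j}a_{ij}C_i^{\top}C_j,\qquad \omega(A)=\max\{y^{\top}Ay:\ 0\le y\le\mathbf 1,\ \|y\|_2^2\le k\}.$$
The matrix $\Theta(A)$ is symmetric and nonnegative.

**Lemma 3.** $\omega(A)/8\le\rho(\Theta(A))\le\omega(A)$.

*Proof.* For a unit vector $\psi$, the numbers $y_i=\|C_i\psi\|_2$ satisfy $y_i\le1$ and $\sum y_i^2\le k$. The Cauchy–Schwarz inequality gives $\psi^{\top}\Theta(A)\psi\le y^{\top}Ay$, which proves the upper bound.

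Now let $y$ attain $\omega(A)$. Form a random set $X$ by including each $i$ independently with probability $\pi_i=y_i^2/2\le 1/2$. Markov's inequality gives $\Pr(|X|<k)\ge1/2$. Put $\psi_Y=\Pr(X=Y)^{1/2}$ for $|Y|\le k$, so that $\|\psi\|_2\le1$. For all $i,j$, including $i=j$,
$$\begin{aligned}\langle C_i\psi,C_j\psi\rangle&=\sqrt{\frac{\pi_i\pi_j}{(1-\pi_i)(1-\pi_j)}}\ \Pr(i,j\notin X)\,\Pr(|X\setminus\{i,j\}|<k)\\&\ge\frac12\sqrt{\pi_i\pi_j(1-\pi_i)(1-\pi_j)}\ \ge\ \frac{y_iy_j}8 .\end{aligned}$$
Thus $\psi^{\top}\Theta(A)\psi\ge\omega(A)/8$. $\square$

**Theorem 2.** *For every integer $1\le k\le n$, there is a valid symmetric generator of size at most $(en/k)^k$ and loss at most $320(n/k)^\theta$.*

*Proof.* We first obtain size $(en/k)^{3k}$ and loss $16(n/k)^\theta$. For $\alpha\in\mathbb Z_{\ge0}^n$ with $\sum\alpha_i\le k$, put $w_i=(1+\alpha_i)^{1/m}$. Let $\mathcal B^\alpha$ have the entries $b_{i_1\cdots i_m}w_{i_1}\cdots w_{i_m}$, and define
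$$L_k(\mathcal B)=\frac8k\bigoplus_\alpha\Theta\big(S(\mathcal B^\alpha)\big).$$
Its size is $\binom{n+k}k\sum_{j\le k}\binom nj\le(en/k)^{3k}$.

To prove validity, choose $x\ge0$ with $\|x\|_m^m=k$ and $\mathcal Bx^m=k\rho(\mathcal B)$. Take $\alpha_i=\lfloor x_i^m\rfloor$ and $y_i=(x_i/w_i)^{m/2}$. Then $y\le\mathbf 1$ and $\|y\|_2^2\le k$. Applying (4) to $\mathcal B^\alpha$ gives $k\rho(\mathcal B)\le\omega(S(\mathcal B^\alpha))$. By Lemma 3, $L_k$ is valid.

To bound the loss, take any $\alpha$ and any $0\le y\le\mathbf 1$ with $\|y\|_2^2\le k$. The vector $z=(w_iy_i)_i$ has $\|z\|_m^m\le2k$, and $\|w\|_m^m\le2n$. Lemma 1 gives
$$y^{\top}S(\mathcal B^\alpha)y=\mathcal B(z,z,w,\dots,w)\le2k(n/k)^\theta\rho(\mathcal B).$$
By Lemma 3, the loss of $L_k$ is at most $16(n/k)^\theta$.

If $k\ge10$, use $L_{k'}$ with $k'=\lfloor k/10\rfloor\ge k/20$. Since $s\log(en/s)$ increases on $(0,n]$,
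$$3k'\log(en/k')\le0.3k\big(\log(en/k)+\log10\big)\le k\log(en/k).$$
If $k<10$, use $S$ and Theorem 1. $\square$

### 3.2. The symmetric generators and a matching lower bound

We show that a small symmetric generator with small loss would underestimate the spectral radius of a random tensor $\mathcal R(\xi)$. Fix an integer $1\le k\le n$, and put
$$\tau=(n/k)^{2/m},\qquad \delta=\tau k/n\le1,\qquad a=k^{1/p}\sqrt\tau=\delta n^{1/p}.$$
Let $\xi\in\{0,1\}^n$ have independent coordinates of mean $\delta$.

**Lemma 4.** *Let $T(y)$ be a polynomial of degree at most $m$ in $y\in\mathbb R^n$, affine in each variable, whose coefficients are nonnegative $N\times N$ matrices. Suppose that $N\le\tau^{mk}$ and that $\|T(y)\|\le\|y\|_p^m$ for all $y\ge0$. For integers $\ell\ge1$, define*
$$F_\ell=\sup_{z\ge0}\frac{\big\|\mathbb E\,[T(\xi+z)^\ell]\big\|}{(a+\|z\|_p)^{m\ell}} .$$
*Then $F_1\le1$. Moreover, with $d=m\ell$ and $u=d/k$,*
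$$F_{2\ell}\le F_\ell^2\cdot\begin{cases}\exp(3du^{1/9}),&u\le1,\\ (eu)^{12mk},&u>1\text{ and }eu^2\le\tau^{1/4}.\end{cases}$$

*Proof.* The norm assumption makes each $F_\ell$ finite. Since $T$ is affine in each variable, $\mathbb E\,T(\xi+z)=T(\delta\mathbf 1+z)$. Together with $\|\delta\mathbf 1\|_p=a$, this gives $F_1\le1$.

Fix $z\ge0$, and put $\Phi=F_\ell(a+\|z\|_p)^d$. Expand $T(y+z)^\ell$ in monomials of $y$. Let $P_X\ge0$ be the sum of the coefficients of those monomials whose set of variables is exactly $X$. Then $P_X=0$ for $|X|>d$, and
$$T(\xi+z)^\ell=\sum_XP_X\prod_{i\in X}\xi_i .$$
For $W\subseteq[n]$, set $D_W=\sum_{X\supseteq W}\delta^{|X\setminus W|}P_X$. We have
$$\mathbb E\,[T(\xi+z)^{2\ell}]=\sum_{X,Y}\delta^{|X\cup Y|}P_XP_Y\le\sum_{|W|\le d}\delta^{|W|}D_W^2, \tag{5}$$
because each term in the middle occurs on the right with $W=X\cap Y$.

We need two estimates for $D_W$. Let $|W|=r$, and let $\gamma=g\sqrt\tau\ge1$, where $g$ will be chosen below. At $y=\xi+\gamma\mathbf 1_W$, a monomial with variable set $X\supseteq W$ is at least $\gamma^r\prod_{i\in X\setminus W}\xi_i$. Therefore
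$$\gamma^rD_W\le\mathbb E\,[T(\xi+z+\gamma\mathbf 1_W)^\ell].$$
The definition of $F_\ell$ now gives the first estimate,
$$\|D_W\|\le\Phi\gamma^{-r}\Big(1+\frac{\gamma r^{1/p}}a\Big)^d\le\Phi\,(g\sqrt\tau)^{-r}\exp\big(dg(r/k)^{1/p}\big). \tag{6}$$
Next,
$$\sum_{|W|=r}\delta^rD_W=\sum_X\binom{|X|}r\delta^{|X|}P_X\le\binom dr\,\mathbb E\,[T(\xi+z)^\ell].$$
By (1), this gives the second estimate,
$$\sum_{|W|=r}\delta^r\|D_W\|\le N\binom dr\Phi. \tag{7}$$
We also use $\binom nr\delta^r\le(\tau k)^r/r!$.

*Case 1: $u\le1$.* Take $g=u^{-5/9}\ge1$. Since $r\le d$ and $1/p\ge2/3$, we have $g(r/k)^{1/p}\le u^{1/9}$. By (6), the norm of the right side of (5) is at most
$$\Phi^2\exp(2du^{1/9})\sum_{r\ge0}\frac{(k/g^2)^r}{r!}=\Phi^2\exp(3du^{1/9}).$$

*Case 2: $u>1$ and $eu^2\le\tau^{1/4}$.* Take $g=1/u$, so that $\gamma\ge1$. Since $k(r/k)^{1/p}\le k+r$, estimate (6) yields
$$\|D_W\|\le\Phi e^k(eu/\sqrt\tau)^r. \tag{8}$$
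The sets with $r\le5mk$ therefore contribute to the norm in (5) at most
$$\Phi^2e^{2k}\sum_{r\le5mk}\frac{k^r}{r!}(eu)^{2r}\le\Phi^2e^{3k}(eu)^{10mk}.$$

For $r>5mk$, we bound one factor $D_W$ by (8) and sum the other by (7). Here $\binom dr\le(ed/r)^r\le u^r$, so these sets contribute at most
$$\Phi^2Ne^k\sum_{r>5mk}\Big(\frac{eu^2}{\sqrt\tau}\Big)^r\le\Phi^2\,\tau^{mk+k/4}\sum_{r>5mk}\tau^{-r/4}\le\Phi^2 .$$
We used $\tau^{1/4}\ge e$ in both inequalities. Finally, $e^{3k}(eu)^{10mk}+1\le(eu)^{12mk}$.

In each case, divide by $(a+\|z\|_p)^{2d}$ and take the supremum over $z$. $\square$

**Theorem 3.** *There is a constant $0<c_m\le1$, depending only on $m$, with the following property. Let $1\le k\le n$ be an integer, and let $L$ be a valid symmetric generator of size $N\le(en/k)^k$. Then some nonzero strongly symmetric $\mathcal B\in\mathbb S$ satisfies*
$$\rho(L(\mathcal B))\ge c_m\,(n/k)^{1-2/m}\rho(\mathcal B).$$

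*Proof.* Choose the partition so that $|V_t|\ge n/(2m)$ for all $t$. Let $K\ge1$ be the largest value of $\rho(L(\mathcal B))/\rho(\mathcal B)$ over the nonzero tensors $\mathcal B=\mathcal R(y)$. It is attained, since each $y|_{V_t}$ may be normalized. We must show that $K\ge c_m\tau^{m/2-1}$.

Choose $\tau_0=\tau_0(m)\ge16m^2$ such that $e(m\log\tau)^2\le\tau^{1/4}$ for all $\tau\ge\tau_0$. If $\tau<\tau_0$, the claim follows from $K\ge1$ once $c_m$ is small enough. So assume $\tau\ge\tau_0$. Then $n/k\ge e$, and hence $N\le(n/k)^{2k}=\tau^{mk}$.

Put $T(y)=L(\mathcal R(y))/K$. This matrix is symmetric, so its norm equals its spectral radius. By Lemma 2, $T$ satisfies the assumptions of Lemma 4.

Let $q$ be the least power of two with $q\ge k\log\tau$. It is even, and $N\le e^{mq}$. Apply Lemma 4 with $\ell=1,2,4,\dots,q/2$. At every step $u<m\log\tau$, so one of the two cases applies. Each step multiplies $F_\ell^{1/(m\ell)}$ by at most
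$$\exp\big(\tfrac32u^{1/9}\big)\quad\text{if }u\le1,\qquad\qquad \exp\big(6m\log(eu)/u\big)\quad\text{if }u>1 .$$
The value of $u$ doubles at each step, and $\log(eu)/u$ decreases for $u\ge1$. The exponents therefore sum to at most
$$\frac32\sum_{j\ge0}2^{-j/9}+6m\sum_{j\ge0}\frac{1+j\log2}{2^j}\le21+21m\le28m.$$
Thus $F_q^{1/(mq)}\le e^{28m}$. Taking $z=0$, and using symmetry again, we obtain
$$\mathbb E\,\|T(\xi)\|^q\le\operatorname{tr}\mathbb E\,[T(\xi)^q]\le NF_q\,a^{mq}\le(e^{29m}a)^{mq}. \tag{9}$$

Each sum $\sum_{i\in V_t}\xi_i$ has mean at least $\tau k/(2m)$ and variance at most its mean. By Chebyshev's inequality, it falls below $\tau k/(4m)$ with probability at most $8m/\tau\le1/(2m)$. So with probability at least $1/2$, validity and Lemma 2 give
$$K\|T(\xi)\|\ge\rho(\mathcal R(\xi))\ge\Big(\frac{\tau k}{4m}\Big)^{m-1}.$$
Comparing this with (9), and using $a^m=k^{m-1}\tau^{m/2}$, we conclude that
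$$K\ge\tfrac12(4m)^{1-m}e^{-29m^2}\,\tau^{m/2-1}.\qquad\square$$

**Corollary 1.** *The following hold for valid symmetric generators.*

1. *For $1\le k\le n$, the least loss at size at most $(en/k)^k$ lies between $c_m(n/k)^{\theta}$ and $320(n/k)^{\theta}$.*
2. *For each integer $s\ge1$, every generator of size at most $n^s$ has loss at least $c_{m,s}\,n^\theta$, where $c_{m,s}>0$. Hence $S$ is optimal among them up to a constant factor.*
3. *A generator of size $N$ and loss $K$ satisfies $\log N\ge(c_m/K)^{1/\theta}n-1$.*

*Proof.* Part 1 combines Theorems 2 and 3. For part 2, take $k=2s$ when $n\ge4s^2$; for smaller $n$, the loss is at least $1$. For part 3, take $k=\lfloor\log N\rfloor+1$; if this exceeds $n$, the claim is immediate. $\square$

## 4. The nonsymmetric tensor-generated matrices and their loss

The Perron root of a nonsymmetric matrix can depend on very long cycles, which traces of low powers do not detect. We now use such cycles to pass the barrier of Section 3. The tensors remain symmetric.

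### 4.1. The nonsymmetric generators and the power iteration

A *program of degree $\Delta$* is a directed graph with $\Delta$ layers of nodes, in which every arc goes from one layer to the next. Each node is labelled by a nonnegative multiple of an entry of $\mathcal B$. The *size* is the number of nodes. The *value* is the sum, over all paths from the first layer to the last, of the product of the labels on the path. These are monotone algebraic branching programs [13].

Programs of equal degree are added by disjoint union. Two programs are multiplied by *joining* them, that is, by adding all arcs from the last layer of one to the first layer of the other. Sizes add under both operations. A nonnegative scalar factor can be absorbed in the first layer.

The first part of the next lemma adapts the classical passage from programs to determinants [14].

**Lemma 5.**

1. *A program of degree $\Delta\ge1$, size $N$ and value $P$ yields a generator $L$ of size $N$ with $\rho(L(\mathcal B))=P(\mathcal B)^{1/\Delta}$.*
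2. *Let $U_1,\dots,U_M$ have programs of a common positive degree and of size at most $\sigma$. For positive integers $R$ and $Q$, the polynomial*
$$\Gamma_Q(U)=\sum_{c_1+\dots+c_M=R}\binom{R}{c_1,\dots,c_M}^{Q}\,U_1^{c_1}\cdots U_M^{c_M}$$
*has a program of size at most $MR^2\sigma$.*

*Proof.* For part 1, add all arcs from the last layer to the first. Let $L_{uv}$ be the label of $u$ if $u\to v$ is an arc, and $0$ otherwise. Then $L$ is block cyclic, so $L^\Delta$ is block diagonal and its diagonal blocks have the same nonzero eigenvalues. The first block has identical columns and trace $P$. Hence $\rho(L)^\Delta=P$.

For part 2, take a copy of the program for $(j/s)^QU_\alpha$ for each triple $(j,\alpha,s)$ with $1\le s\le j\le R$ and $\alpha\in[M]$. Join $(j,\alpha,s)$ to $(j+1,\alpha,s+1)$, and to $(j+1,\beta,1)$ for every $\beta>\alpha$. The routes through these copies from $j=1$ to $j=R$ correspond to the sequences $\alpha_1\le\dots\le\alpha_R$. If such a sequence has multiplicities $c_\alpha$, the factors $j/s$ along its route multiply to $R!/\prod_\alpha c_\alpha!$. $\square$

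**Theorem 4.** *For every integer $h\ge1$, there is an explicit valid generator of size at most $(h^4n^{3m})^h$ and loss at most $(8n)^{1/h}$.*

*Proof.* Write $\rho=\rho(\mathcal B)$, and consider the power iteration
$$x^{(0)}=\mathbf 1,\qquad x^{(\ell+1)}=\big(\mathcal B(x^{(\ell)})^{m-1}\big)^{[1/(m-1)]}.$$
Let $v\ge0$ be an eigenvector for $\rho$ with $\|v\|_\infty=1$. Monotonicity gives $x^{(h)}\ge\rho^{h/(m-1)}v$. Lemma 1 and Hölder duality give
$$\|x^{(\ell+1)}\|_m^{m-1}=\|\mathcal B(x^{(\ell)})^{m-1}\|_p\le\rho\,\|x^{(\ell)}\|_m^{m-1}.$$
Consequently, for every $Q\ge m$,
$$\rho\le\|x^{(h)}\|_Q^{(m-1)/h}\le n^{1/h}\rho. \tag{10}$$

The iteration takes roots, which a program cannot do. We therefore approximate high powers of the iterates. Put
$$M=n^{m-1},\quad R=h^2M,\quad \eta=e^{-2/h},\quad Q_\ell=\big((m-1)R\big)^\ell,\quad \Delta_\ell=\frac{\ell Q_\ell}{m-1}.$$
Let $P_{0,i}=1$, represented by the empty program. Given the polynomials $P_{\ell,j}$, define
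$$P_{\ell+1,i}=\Gamma_{Q_\ell}(U),\qquad U_\alpha=b_{ii_2\cdots i_m}^{\,Q_\ell}\,P_{\ell,i_2}\cdots P_{\ell,i_m},$$
where $\alpha=(i_2,\dots,i_m)$ runs over the $M$ index tuples in a fixed order.

By Lemma 5 and induction, $P_{\ell,i}$ has a program of degree $\Delta_\ell$. The largest size $\sigma_\ell$ of these programs satisfies $\sigma_0=0$ and $\sigma_{\ell+1}\le MR^2(Q_\ell+(m-1)\sigma_\ell)$. Hence $\sigma_\ell\le(mMR^2)^\ell$.

We claim that
$$\eta^{\Delta_\ell}\big(x_i^{(\ell)}\big)^{Q_\ell}\le P_{\ell,i}\le\big(x_i^{(\ell)}\big)^{Q_\ell}. \tag{11}$$
This is clear for $\ell=0$. Assume it for $\ell$, and put
$$Q=Q_\ell,\qquad y_\alpha=b_{ii_2\cdots i_m}x^{(\ell)}_{i_2}\cdots x^{(\ell)}_{i_m},\qquad Y=\sum_\alpha y_\alpha=\big(x_i^{(\ell+1)}\big)^{m-1}.$$
Then $\eta^{\ell Q}y_\alpha^Q\le U_\alpha\le y_\alpha^Q$. The quantity $\Gamma_Q(y^{[Q]})$ is the sum of the $Q$th powers of the terms in the multinomial expansion of $Y^R$. The number of these terms is at most
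$$\binom{R+M}M=\sum_j\binom Rj\binom Mj\le\sum_j\frac{(RM)^j}{(j!)^2}\le e^{2\sqrt{RM}}=\eta^{-R}.$$
The largest term is therefore at least $(\eta Y)^R$, and so
$$(\eta Y)^{RQ}\le\Gamma_Q(y^{[Q]})\le Y^{RQ}.$$
Now $\Gamma_Q$ is monotone and homogeneous of degree $R$, and $(\ell+1)RQ=\Delta_{\ell+1}$. This proves (11) for $\ell+1$.

Apply Lemma 5 to $P=\sum_iP_{h,i}$. Since $Q_h\ge m$ and $Q_h/\Delta_h=(m-1)/h$, inequalities (10) and (11) show that the resulting generator satisfies
$$\eta\rho\le\rho(L(\mathcal B))\le n^{1/h}\rho.$$
Thus $L/\eta$ is valid, with loss at most $(e^2n)^{1/h}\le(8n)^{1/h}$. Its size is at most $n(mh^4n^{3m-3})^h\le(h^4n^{3m})^h$. $\square$

**Corollary 2.** *Fix $m$ and $\varepsilon>0$. There are valid generators of size polynomial in $n$ with loss at most $(8n)^\varepsilon$. There are also valid generators of size $n^{O(\log n)}$ with loss at most $1+\varepsilon$.*

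*Proof.* Take $h=\lceil1/\varepsilon\rceil$ and $h=\lceil\log(8n)/\log(1+\varepsilon)\rceil$, respectively. $\square$

### 4.2. The nonsymmetric generators and a lower bound

We next show that some growth in size is necessary. The tool is the classical entropy formula for the Perron root (see [15]). If $A$ is a nonnegative $N\times N$ matrix with $\rho(A)>0$, then
$$\log\rho(A)=\max_f\big\{\langle\log A\rangle_f+\operatorname{Ent}(f)-\operatorname{Ent}(\pi)\big\}. \tag{12}$$
Here $f$ runs over the probability distributions on the pairs $(u,v)$ with $A_{uv}>0$ whose two marginals agree, and $\pi$ is the common marginal. We write $\operatorname{Ent}$ for Shannon entropy and $\langle\log A\rangle_f=\sum f_{uv}\log A_{uv}$.

**Theorem 5.** *Every valid generator of size $N$, symmetric or not, has loss*
$$K\ge\frac n{18m}\,N^{-(2m-2)/(3m-4)}.$$
*In particular, $K\ge n^{(m-2)/(3m-4)}/(18m)$ when $N=n$.*

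*Proof.* Put $M=\binom nm$ and $\kappa=3K$. For each $m$-element set $J\subseteq[n]$, let $\mathcal E_J$ have the entry $1/(m-1)!$ at every ordering of $J$, and $0$ elsewhere. By (2), $\rho(\mathcal E_J)=1$, so $L_J=L(\mathcal E_J)$ has $\rho(L_J)\ge1$. For $b\ge0$, formula (2) and Hölder's inequality give $\rho(\sum_Jb_J\mathcal E_J)\le m(m!)^{-1/m}\|b\|_p\le3\|b\|_p$. Hence
$$\rho\Big(\sum_Jb_JL_J\Big)\le\kappa\|b\|_p. \tag{13}$$

After a positive diagonal similarity, we may thus assume that the row sums of $\sum_JL_J$ are at most $2\kappa M^{1/p}$. Let $\Lambda_{uv}=(\sum_J(L_J)_{uv}^m)^{1/m}$, and ignore the pairs with $\Lambda_{uv}=0$. By Markov's inequality, one of the matrices $A=L_J$ satisfies both
$$\sum_{u,v}A_{uv}\le w:=6N\kappa M^{-1/m}\qquad\text{and}\qquad\sum_{u,v}\Big(\frac{A_{uv}}{\Lambda_{uv}}\Big)^m\le\frac{3N^2}M.$$

Let $f$ attain (12) for $A$, so that
$$\langle\log A\rangle_f+\operatorname{Ent}(f)-\operatorname{Ent}(\pi)\ge0. \tag{14}$$
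Jensen's inequality gives $\langle\log G\rangle_f+\operatorname{Ent}(f)\le\log\sum G_{uv}$ for $G\ge0$. With $G=A$, this and (14) give $\operatorname{Ent}(\pi)\le\log w$, and hence $\operatorname{Ent}(f)\le2\log w$. With $G_{uv}=(A_{uv}/\Lambda_{uv})^m$, it gives
$$\langle\log\Lambda\rangle_f-\langle\log A\rangle_f\ge\frac1m\Big(\operatorname{Ent}(f)+\log\frac M{3N^2}\Big). \tag{15}$$

For each pair $(u,v)$, choose $\beta^{uv}\ge0$ with $\|\beta^{uv}\|_p=1$ and $\sum_J\beta^{uv}_J(L_J)_{uv}=\Lambda_{uv}$. Put $b_J=\max_{u,v}f_{uv}^{1/p}\beta_J^{uv}$. Then $\|b\|_p\le1$ and $(\sum_Jb_JL_J)_{uv}\ge f_{uv}^{1/p}\Lambda_{uv}$. By (12)–(15) and the identity $1/p-1/m=\theta$,
$$\begin{aligned}\log\kappa&\ge\langle\log\Lambda\rangle_f-\frac1p\operatorname{Ent}(f)+\operatorname{Ent}(f)-\operatorname{Ent}(\pi)\\&\ge\frac1m\log\frac M{3N^2}-\theta\operatorname{Ent}(f)\ \ge\ \frac1m\log\frac M{3N^2}-2\theta\log w .\end{aligned}$$
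Substituting the value of $w$ yields $(6\kappa M^{-1/m})^{1+2\theta}\ge N^{-2/m-2\theta}$. The theorem follows from $M^{1/m}\ge n/m$. $\square$

## 5. Application in $H$-tensor criteria and eigenvalue inclusion sets

### 5.1. The limits of the criteria and the inclusion sets

Theorem 3 also covers criteria whose matrix has a constant part other than the identity.

**Corollary 3.** *Let $1\le k\le n$ be an integer. Let $G$ be a symmetric nonsingular $M$-matrix and $L$ a symmetric generator, both of size $N\le(en/k)^k$. Consider the test that accepts $\mathcal I-\mathcal B$, for $\mathcal B\in\mathbb S$, when $G-L(\mathcal B)$ is a nonsingular $M$-matrix. If this test accepts only $H$-tensors, then it rejects a strongly symmetric tensor $\mathcal I-\mathcal B$ with*
$$\rho(\mathcal B)\le c_m^{-1}(k/n)^{1-2/m}.$$

*Proof.* Write $G=s(I-C)$ with $s>0$, $C\ge0$ and $\rho(C)<1$. The binomial series shows that $G^{-1/2}\ge0$. Hence $L'=G^{-1/2}LG^{-1/2}$ is a symmetric generator. The test accepts exactly when $G-L(\mathcal B)$ is positive definite, that is, when $\rho(L'(\mathcal B))<1$. So $L'$ is valid. Scale the tensor given by Theorem 3 to make $\rho(L'(\mathcal B))=1$. $\square$

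Every such test of polynomial size thus misses a tensor whose eigenvalues all lie within $O(n^{-(1-2/m)})$ of $1$. The nonsymmetric test of size $n^{O(\log n)}$ in Corollary 2 accepts whenever $\rho(\mathcal B)<1/(1+\varepsilon)$.

**Remark 1.** The localization method of [5] excludes a point $z$ by certifying that $z\mathcal I-\mathcal A$ is an $H$-tensor. For $\mathcal A=\mathcal B\in\mathbb S$, a valid generator $L$ certifies this exactly when $|z|>\rho(L(\mathcal B))$. Any set obtained by this argument therefore contains the disc of radius $\rho(L(\mathcal B))$ about the origin, whichever subclass of $H$-matrices is used. For symmetric generators of polynomial size, this radius exceeds the true spectral radius by a factor of order at least $n^{1-2/m}$ in the worst case.

**Remark 2.** A better generator cannot help the spin state criterion of [5] when $m=2j\ge3$. The representation tensor of a spin-$j$ state is symmetric and satisfies [17]
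$$a_{00\mu\cdots\mu}=a_{11\mu\cdots\mu}+a_{22\mu\cdots\mu}+a_{33\mu\cdots\mu},\qquad \mu=0,1,2,3.$$
One of these four entries is $a_{\mu\cdots\mu}$, and by symmetry the other three occur off the diagonal in row $\mu$. So no row is strictly diagonally dominant. However, (3) forces strict dominance in a row where $x_i$ is smallest. The representation tensor is therefore never an $H$-tensor.

### 5.2. A numerical example

**Example 1.** Let $m=3$, $n=d+2$ and $\mathcal B=\mathcal R(\mathbf 1)$, with the partition $\{1\}$, $\{2\}$, $\{3,\dots,n\}$. Lemma 2 gives $\rho(\mathcal B)=d^{2/3}$, and the Geršgorin radius is $d$. Up to symmetry, the nonzero entries of $S(\mathcal B)$ are $s_{12}=d/2$ and $s_{1j}=s_{2j}=1/2$ for $j\ge3$. Hence
$$\rho(S(\mathcal B))=\frac{d+\sqrt{d^2+8d}}4 .$$

*Table 1. Radii of discs about the origin that contain the spectrum of $\mathcal B$.*

| $d$ | Exact | Tensor-generated matrix | Geršgorin |
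|---|---|---|---|
| $8$ | $4$ | $4.83$ | $8$ |
| $10^3$ | $100$ | $501.00$ | $10^3$ |
| $10^6$ | $10^4$ | $500001.00$ | $10^6$ |

The ratio $\rho(S(\mathcal B))/\rho(\mathcal B)$ is asymptotic to $n^{1/3}/2$. By Corollary 1, every valid symmetric generator of polynomial size has its own example with a ratio of at least this order.

## Conclusions

For symmetric tensors of fixed order $m\ge3$, the least loss of a symmetric generator of size at most $(en/k)^k$ has order $(n/k)^{1-2/m}$ for all $1\le k\le n$. Within this class, the Xiong–Liu matrix cannot be improved by more than a constant factor at any polynomial size. Without symmetry of the matrix, the size needed for bounded loss drops from exponential to at most quasi-polynomial.

We have not optimized the constants, and the matrices of Theorem 4 are too large for practical use. The least size of a nonsymmetric generator with bounded loss remains open. Theorems 4 and 5 place it between a constant multiple of $n^{(3m-4)/(2m-2)}$ and $n^{O(\log n)}$.
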